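# Differentially Private Clustering in Arbitrary Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Known worst-case algorithms for private $k$-median and $k$-means either rely on Euclidean geometry or pay for the size of the underlying space. We show that, up to a constant ratio, the space matters only when centers are published. In every metric space, users can be given cluster labels under joint differential privacy with loss $3^z(1+\eta)\mathsf{OPT}+\tilde O(k)$, where $z=1$ for $k$-median and $z=2$ for $k$-means. The bound involves no parameter of the space. Both the ratio $3^z$ and the linear dependence on $k$ are optimal. A second algorithm reads only pairwise distances, runs in polynomial time, and has loss $O((\log\log n)^z)\mathsf{OPT}+\mathsf{poly}(k,\log n)$. Consequently, under standard differential privacy, finding $k$ centers reduces to finding one center in every metric space. For $s$-sparse data in any $\ell_p$ norm, this gives a constant ratio and additive error $\tilde O(ks)$, independent of the dimension.

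## 1. Introduction

This paper asks which part of private clustering is responsible for the curse of dimensionality. Clustering consists of two tasks: deciding which individuals belong together, and describing each cluster by a center. Under differential privacy the second task has a cost that grows with the dimension, even for a single cluster. We study the cost of the first.

Formally, $n$ users hold points $x_1,\dots,x_n$ in a metric space $(\mathcal M,\rho)$ of diameter at most one. The loss of centers $c_1,\dots,c_k$ is

$$\sum_{i=1}^n\min_j\rho(x_i,c_j)^z,\qquad z=1\ (k\text{-median}),\quad z=2\ (k\text{-means}).\tag{1}$$

We seek loss at most $\alpha\cdot\mathsf{OPT}+\beta$, where $\mathsf{OPT}$ is the minimum of (1).

Balcan et al. (2017) obtained $\alpha=\mathsf{polylog}(n)$ and $\beta=\mathsf{poly}(k,d,\log n)$ in Euclidean $\mathbb R^d$ by separating the two tasks. Their algorithm partitions the data after a random projection to $O(\log n)$ dimensions, and then recovers one center per part. The dimension enters only in the recovery step, and their result for sparse data changes only that step.

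This separation appears to depend on the Johnson–Lindenstrauss lemma, which has no counterpart in a general metric space. For a finite space $V$, existing algorithms search all of $V$, and their error grows with $\log|V|$. Without a usable description of the space, the only available pivots are the data points themselves. But a cluster built around a data point reveals who is close to that point.

We show that the separation nevertheless holds in every metric space. We formalize the first task by *joint* differential privacy: each user receives a label, and the labels of all other users together must reveal almost nothing about that user's point.

*Table 1.* Guarantees for constant $\epsilon$ and $\eta$, and $\delta=1/\mathsf{poly}(n)$. The pair $(\alpha_1,\beta_1)$ is the guarantee of any private algorithm for one center. Rows marked * also hold with $\delta=0$.

| Reference | Space | Output | $\alpha$ | $\beta$ | Time |
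|---|---|---|---|---|---|
| Balcan et al. (2017)* | Euclidean | centers | $\mathsf{polylog}(n)$ | $\mathsf{poly}(k,d,\log n)$ | polynomial |
| Nguyen et al. (2021) | Euclidean, $z=2$ | centers | $O(1)$ | $\tilde O(k\sqrt d)$ | polynomial |
| Ghazi et al. (2024)* | finite $V$ | centers | $O(1)$ | $O(k\log(n\lvert V\rvert))$ | $\mathsf{poly}(n,\lvert V\rvert)$ |
| Theorem 5 | any | labels | $3^z(1+\eta)$ | $\tilde O(k)$ | exponential |
| Theorem 6 | any | labels | $O((\log\log n)^z)$ | $\tilde O(k^5)$ | $\mathsf{poly}(n)$ |
| Theorem 7(a) | any | centers | $3^z(1+O(\eta))\alpha_1$ | $\tilde O(k(\alpha_1+\beta_1))$ | exponential |

### 1.1. Our Contributions

- We give a jointly private partition into $k$ clusters with loss $3^z(1+\eta)\mathsf{OPT}+\tilde O(k/\epsilon^3)$ in every metric space (see Theorem 5). To our knowledge, no earlier guarantee for general metrics is independent of the space.
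- We prove that a ratio below $3^z$ forces additive error $\Omega(n)$ once $\epsilon$ is a small enough constant. This bound is for the usual metric formulation with a prescribed set of permitted centers. We also prove that any constant ratio forces additive error $\Omega(k/\epsilon)$ for small $\epsilon$ (see Theorems 8 and 9).
- We give a polynomial-time algorithm with a doubly logarithmic ratio. It uses nothing but the distances between users (see Theorem 6).
- We reduce the private release of $k$ centers to the private release of one, in every metric space. For an *arbitrary* bounded loss, we obtain a private candidate set of size $\tilde O(k)$ while losing only a factor $1+O(\eta)$ (see Theorem 7).
- We extend the sparse-data result of Balcan et al. to $k$-median and to all $\ell_p$ norms, and remove its dependence on $d$ (see Corollary 1).

All our algorithms use $\delta>0$. We do not obtain a constant ratio in polynomial time.

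### 1.2. Our Techniques

We first split the users into a moderate number of tight groups, without naming any point of the space. We then merge the groups into $k$ clusters.

**Private Grouping:** We repeatedly remove a random set of users that fits in a ball, choosing $S$ with probability proportional to $\lambda^{|S|}$. Each set is counted once, however many balls contain it, so the size of the space never appears. A subset of a set that fits also fits, so no user is essential to the formation of a group. The likelihood ratio caused by one user turns out to be a martingale of total variance at most $\lambda$, for any number of rounds.

**Polynomial Time:** A set of $M$ nearby seed users can privately recruit $M^{3/2}$ new ones according to their average distance from the seeds. Average distance is symmetric, so some old seed is close on average to the recruits. The radius therefore grows only additively over the $O(\log\log n)$ generations. The first seeds come from a short branching random walk.

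**From Groups to Private Clustering:** There are only $k^G$ ways to merge $G$ groups, so a good merger can be selected privately. Centers are then computed separately for each cluster.

## 2. Related Work

In Euclidean space, Kaplan & Stemmer (2018) improved the ratio of Balcan et al. (2017) to a constant. Ghazi et al. (2020) matched the non-private ratio up to a factor $1+\eta$. Nguyen et al. (2021) and Dupré la Tour et al. (2024) reached additive error $\tilde O(k\sqrt d)$, which is necessary for releasing centers (Peter et al., 2024). The algorithms based on random projection already give dimension-free *labels* in Euclidean space, so our contribution concerns other spaces.

For finite metrics, Gupta et al. (2010), Jones et al. (2021) and Ghazi et al. (2024) obtain constant ratios with error logarithmic in $|V|$. Our loop over increasing radii follows the covering approach of Jones et al. FriendlyCore (Tsfadia et al., 2022) works with pairwise relations in any metric, but its utility requires most points to be mutually close. Its application to clustering needs well-separated data.

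Joint privacy was introduced by Kearns et al. (2014). It is usually achieved by publishing a private signal from which users compute their own outputs (Hsu et al., 2014). Our groups are not formed in this way.

Several earlier ideas are related to our proofs. Beimel et al. (2015) used the fact that a labeling of a sample has few extensions to one more point. Hiding the round in which a user participates underlies amplification by random check-ins (Balle et al., 2020). Lemma 2 is an entropy argument in the style of Shearer (1995). Letting each generation of data produce a larger one resembles everlasting prediction (Naor et al., 2023). The decoys in Theorem 8 adapt an idea from lower bounds for matching (Dobzinski et al., 2014).

## 3. Preliminaries

**Notation:** The space $\mathcal M$ has a public set $\mathcal X$ of possible locations and a public set $F$ of permitted centers. Both may equal $\mathcal M$. A dataset is $X\in(\mathcal X\cup\{\bot\})^n$, where $\bot$ marks an absent user and $n$ is public. We write $\rho(i,c)$ for $\rho(x_i,c)$, and sums run over present users.

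For a set $S$ of users, let $\mathrm{cost}(S)=\min_{c\in F}\sum_{i\in S}\rho(i,c)^z$. The loss $\mathcal L(\ell)$ of a labeling $\ell$ is the total cost of its classes. Thus $\mathsf{OPT}$ is also the least loss of a labeling with $k$ labels. We fix optimal centers $C^*$. If a minimum is not attained, near-minimizers serve equally well.

Throughout, $n\ge4$, $k\le n$, $\epsilon\le1$, $0<\delta\le1/n$ and $0<\eta\le1/2$. The notation $\tilde O$ hides powers of $\log(n/\delta)$ and $1/\eta$. We write $u_+=\max(u,0)$.

**Problem Setup:** Two distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$.

**Definition 1.** *An algorithm is $(\epsilon,\delta)$-private if replacing any one entry $x_i$ by $\bot$ leads to an $(\epsilon,\delta)$-close output distribution. An algorithm that outputs labels $(\ell_1,\dots,\ell_n)$ is jointly $(\epsilon,\delta)$-private if this holds, for every $i$, for the distribution of $\ell_{-i}=(\ell_j)_{j\ne i}$.*

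**Problem 1.** *Is there a jointly private algorithm with $k$ labels and expected loss $O(1)\mathsf{OPT}+\tilde O(k)$ in every metric space? If so, what is the best ratio?*

Closeness is preserved by post-processing and by mixtures. We also use the following standard facts (Dwork & Roth, 2014, unless noted).

- **Composition.** The parameters of adaptive steps add up. Moreover, $T$ adaptive $(\gamma,0)$-close steps are $(O(\gamma\sqrt{T\ln(1/\delta)}),\delta)$-close if $\gamma\sqrt T\le1$.
- **Group privacy.** A chain of $t$ $(\epsilon,\delta)$-close pairs from $P$ to $Q$ gives $P(E)\le e^{t\epsilon}(Q(E)+t\delta)$.
- **Bounded noise** (Geng et al., 2020). A count can be released $(\epsilon,\delta)$-privately with noise confined to an interval of length $O(\epsilon^{-1}\log(1/\delta))$, positioned as we wish.
- **Exponential mechanism.** Suppose adding a user raises each of $N$ scores by an amount in $[0,1]$. Sampling in proportion to $e^{-\epsilon\cdot\mathrm{score}}$ is $(\epsilon,0)$-private. Its expected score exceeds the minimum by at most $\epsilon^{-1}\ln N$.
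- **Subsampling** (Balle et al., 2018). Keeping each user independently with probability $p$ turns $(\epsilon,\delta)$-privacy into $(p(e^\epsilon-1),p\delta)$-privacy.

**Lemma 1.** *Let $\ell$ be jointly $(\epsilon_1,\delta_1)$-private. Let $Y$ be the output of an $(\epsilon_2,\delta_2)$-private algorithm on the records $(x_j,\ell_j)$. Then the laws of $(\ell_{-i},Y)$ with and without user $i$ are $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-close.*

*Proof.* Condition on $\ell_{-i}$. With $i$ present, the law of $Y$ is a mixture over $\ell_i$ of laws that are each $(\epsilon_2,\delta_2)$-close to its law without $i$. Now apply composition. □

## 4. Private Grouping

This section gives two ways of splitting the users into few tight groups. The first is nearly lossless, and the second is efficient.

### 4.1. Nearly Lossless Grouping

Call a set $S$ of users *$\tau$-feasible* if some $c\in F$ has $\rho(i,c)^z\le\tau$ for all $i\in S$. The empty set is feasible. Let $\tau_j=(1+\eta)^j/n$, and let $J$ be the least index with $\tau_J\ge1$.

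> **Algorithm 1** `group`$(X,\epsilon,\delta)$
>
> 1. Set $\lambda=\epsilon^2/(16\ln(1/\delta))$. Let $U$, the set of *active* users, consist of all present users.
> 2. For $j=0,\dots,J-1$, repeat the following round $\lceil 8k\ln^2(en)/\lambda\rceil$ times. Sample a $\tau_j$-feasible $S\subseteq U$ with probability proportional to $\lambda^{|S|}$. Label its members by the current round, and remove them from $U$.
> 3. Put the remaining users in one last group, which is $\tau_J$-feasible.

The number of labels is $G=O\big(k\log^3n\log(1/\delta)/(\eta\epsilon^2)\big)$.

**Theorem 1.** *Algorithm 1 is jointly $(\epsilon,\delta)$-private.*

*Proof.* Fix a user $i$. The other users see sets $A_1,\dots,A_T$, where $A_t$ is the set chosen in round $t$ with $i$ deleted. Let $P$ and $Q$ be the laws of this sequence with and without $i$. Subsets of feasible sets are feasible, so the support of $P$ lies in that of $Q$.

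Let $Z_t$ be the normalizing constant of round $t$ under $Q$. Let $\chi_t$ indicate that $A_t\cup\{i\}$ is feasible in that round. Put

$$q_t=\mathbb E_Q[\chi_t\mid A_1,\dots,A_{t-1}],\qquad D_t=\prod_{u\le t}(1+\lambda q_u)^{-1}.$$

If $i$ is still active in round $t$, the normalizing constant under $P$ is $Z_t(1+\lambda q_t)$. After $i$ leaves, $P$ and $Q$ follow the same rule. We sum over the round in which $i$ leaves and use $D_{t-1}-D_t=\lambda q_tD_t$ to get

$$\Lambda:=\frac{P(A_1,\dots,A_T)}{Q(A_1,\dots,A_T)}=D_T+\sum_t\lambda\chi_tD_t=1+\sum_t\lambda(\chi_t-q_t)D_t .$$

Since $D_t$ is determined by $A_1,\dots,A_{t-1}$, the last sum is a martingale under $Q$. Its increments are at most $\lambda$ in absolute value. Its conditional variances sum to at most

$$\sum_t\lambda^2q_tD_t^2\le\lambda\sum_t(D_{t-1}-D_t)\le\lambda .$$

As $e^u\le1+u+u^2$ for $|u|\le1$, the usual exponential supermartingale gives $\mathbb E_Qe^{a(\Lambda-1)}\le e^{a^2\lambda}$ whenever $|a|\lambda\le1$.

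Take $a=\epsilon/(4\lambda)\ge1$, so that $u_+\le e^{au}$ for all $u$. Using also $e^{-\epsilon}\le1-\epsilon/2$, every event $E$ satisfies

$$P(E)-e^\epsilon Q(E)\le\mathbb E_Q(\Lambda-1-\epsilon)_+\le e^{a^2\lambda-a\epsilon},$$

$$Q(E)-e^\epsilon P(E)\le Q(\Lambda\le1-\epsilon/2)\le e^{a^2\lambda-a\epsilon/2}.$$

Both bounds are at most $e^{-\epsilon^2/(16\lambda)}=\delta$. □

The next lemma shows that every round makes progress.

**Lemma 2.** *If $U$ contains a feasible set of size $\omega\ge1$, the sampled set satisfies $\mathbb E|S|\ge\lambda\omega/(8\ln(en))$.*

*Proof.* Write $\mathbb E|S|=\lambda v$ and $L=\ln(en)$. The normalizing constant is $Z\ge(1+\lambda)^\omega$. By subadditivity, the entropy of $S$ is at most $\lambda v\ln(en/(\lambda v))$. Hence

$$\lambda\omega/2\le\ln Z=\mathrm{Ent}(S)+\lambda v\ln\lambda\le\lambda v\ln(en/v).$$

The function $v\ln(en/v)$ increases on $(0,n]$. At $v=\omega/(8L)$ it is at most $\frac{\omega}{8L}(L+\ln(8L))<\omega/2$. So $v\ge\omega/(8L)$. □

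**Theorem 2.** *Let $\tau(i)$ be the threshold at which user $i$ is grouped. Then $\mathbb E\sum_i\tau(i)\le(1+\eta)\mathsf{OPT}+3$.*

*Proof.* Let $o_j$ count the users with $\rho(i,C^*)^z>\tau_j$. In any round with threshold $\tau_j$, some optimal center certifies a feasible subset of $U$ of size at least $(|U|-o_j)/k$. By Lemma 2, the active set $U'$ after the round satisfies

$$\mathbb E|U'|-o_j\le\Big(1-\frac{\lambda}{8k\ln(en)}\Big)\big(\mathbb E|U|-o_j\big).$$

So $\mathbb E|U|\le o_j+1$ after the last such round. Therefore

$$\mathbb E\sum_i\tau(i)\le n\tau_0+\sum_{j<J}(\tau_{j+1}-\tau_j)(o_j+1).$$

User $i$ contributes at most $(1+\eta)\rho(i,C^*)^z$ through the terms $o_j$. The remaining terms total at most $1+\tau_J\le3$. □

Neither theorem uses the triangle inequality. Both hold with $\rho^z$ replaced by any loss $\mathcal X\times F\to[0,1]$.

### 4.2. Grouping in Polynomial Time

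We now construct groups from pairwise distances alone. Running times count arithmetic operations, random samples and distance queries.

Let $\Gamma=\ln(n/\delta)/\epsilon$, which exceeds $2$. Fix a sufficiently large constant $C$, and then a sufficiently large constant $C'$. Set

$$h=\lceil C\log_2\Gamma\rceil,\quad H=\lceil\log_{3/2}\log_2n\rceil,\quad R=2(h+2H)+1,\quad m=2^{h+1},\quad N_0=k^5\Gamma^{C'}.$$

Thus $R=O(\log\Gamma)$. Below, $\mathsf{poly}(\Gamma)$ never depends on $C'$. We assume $N_0\le n$, since otherwise discarding all users satisfies Theorems 3 and 4.

The algorithm has three ingredients.

- **Soft thresholds.** Let $b=6\ln n$ and $\psi(u)=e^{-bu_+}$.
- **Draws.** For weights $w:U\to[0,1]$, the operation $\mathrm{Draw}(w)$ returns $y$ with probability $w(y)/(\zeta+\sum_{U}w)$. Otherwise it returns a *blank*. The parameter $\zeta\ge1$ is set in Algorithm 2.
- **Core numbers.** At radius $r$, users within distance $r$ are *neighbors*, and each user is its own neighbor. Let $\mathrm{core}(y)$ be the largest $c$ such that $y$ lies in a subset of $U$ whose members all have at least $c$ neighbors in that subset.

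Core numbers can be computed by repeatedly deleting a user of minimum degree. Adding a user raises every other core number by $0$ or $1$. If $\mathrm{core}(y)\ge c$, then $y$ has at least $c$ neighbors with core number at least $c$.

> **Algorithm 2** `extract`$(U,r)$
>
> 1. Compute an $(\epsilon_1,\delta_1)$-private count $\tilde N\in[|U|,|U|+N_0]$. If $\tilde N<N_0$, return.
> 2. Set $\theta=\tilde N/(4k)$, $\zeta=\theta/(20m)$ and $\Delta=\theta/(2(h+H+1))$. Put $\theta_t=\theta-t\Delta$ and $v_t(y)=\psi((\theta_t-\mathrm{core}(y))/\Delta)$.
> 3. Fill a complete binary tree of depth $h$. The root is $\mathrm{Draw}(v_0)$. A node at depth $t$ whose parent is a user $p$ is $\mathrm{Draw}(v_t\cdot\mathbf 1[\rho(\cdot,p)\le r])$. A node whose parent is blank is $\mathrm{Draw}(1)$. Let $S_0$ be the set of users at the leaves, and let $M_0=2^h$.
> 4. For $t=1,\dots,H$, set $M_t=\min\{\lceil M_{t-1}^{3/2}\rceil,\lfloor\theta/4\rfloor\}$. Let $S_t$ be the set of users returned by $6M_t$ independent draws with weights
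> $$w_t(y)=v_{h+t}(y)\,\psi\big(f_{t-1}(y)-(h+2t-1)\big),\quad\text{where}\quad f_t(y)=R-\frac{\sum_{s\in S_t}(R-\rho(y,s)/r)_+}{\max\{|S_t|,M_t\}}.$$
> 5. Remove $S_0\cup\dots\cup S_H$ from $U$ and discard $S_0$. For each $t\ge1$, the set $S_t\setminus(S_0\cup\dots\cup S_{t-1})$ becomes a group $g$ with *declared diameter* $D_g=Rr$.

> **Algorithm 3** `fast_group`$(X,\epsilon,\delta)$
>
> Start with all present users active. For $r_j=2^j/n$, $j=0,\dots,\lceil\log_2(2n)\rceil$, call `extract`$(U,r_j)$ exactly $\lceil Ck\ln n\rceil$ times. Discard the users who remain. All discarded users share one label.

Here $\epsilon_1=\epsilon/(6B)$ and $\delta_1=\delta/(8B)$, where $B=O(k\log^2n)$ is the number of calls. The noise in Step 1 needs an interval of length $k\cdot\mathsf{poly}(\Gamma)\le N_0$.

Let $\rho_R=\min\{\rho/r,R\}$, which is a metric. For nonempty $S_t$, the value $f_t(y)$ is at least the average of $\rho_R(y,s)$ over $s\in S_t$, with equality if $|S_t|\ge M_t$. Adding one user to $S_t$ changes $f_t$ by at most $R/M_t$.

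**Theorem 3.** *Algorithm 3 is jointly $(\epsilon,\delta)$-private.*

*Proof.* Fix a user $i$. The *transcript* lists all noisy counts and the outcomes of all draws. The *view* is the transcript with every occurrence of $i$ replaced by a blank. It determines $\ell_{-i}$.

We compare the real run and the run without $i$ through a *ghost run*. In the ghost run $i$ is present, but is left out of $S_t$ whenever $f_t$ is computed.

*Real run versus ghost run.* The two runs follow the same rule until $i$ first enters some $S_t$. They do so again after that call, because $i$ has then left $U$. In between there are at most $H$ generations of Step 4.

In generation $t$, each draw is $(2bR/M_{t-1},0)$-close in the two runs, and there are at most $12M_{t-1}^{3/2}$ draws. The generation is therefore $(\epsilon',\delta/(4H))$-close with

$$\epsilon'=O\big(bR\sqrt{\ln(4H/\delta)}\,M_{t-1}^{-1/4}\big)\le\epsilon/(2H),$$

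since $M_{t-1}\ge M_0\ge\Gamma^C$. Conditioning on the transcript up to the first entry of $i$, we find that the transcripts are $(\epsilon/2,\delta/4)$-close.

*Ghost run versus the run without $i$.* Condition on the view before a call. This determines the other active users. If $i$ is no longer active, the call is the same in both runs. So suppose $i$ is active. Step 1 is $(\epsilon_1,\delta_1)$-close, and we condition on its result $\tilde N\ge N_0$.

The presence of $i$ multiplies each other $v_t(y)$ by a factor in $[1,e^{b/\Delta}]$ and adds one outcome of weight at most one. Put $\gamma=b/\Delta+1/\zeta\le\mathsf{poly}(\Gamma)/\theta$. Consider any draw except that of a tree node whose parent is $i$. The probability of each other user changes by a factor within $e^{\pm\gamma}$. The same holds for the probability of a blank, whether or not $i$ is counted as a blank.

Now fix a view $\sigma$ of the tree, which has fewer than $m$ nodes. Its ghost probability is a sum over the set $A$ of blank nodes of $\sigma$ that actually hold $i$. We compare each term, node by node, with the probability of $\sigma$ in the run without $i$. Put $K=1+\tilde N/\zeta=1+80km$. Without $i$, a blank always has probability at least $1/K$, and below a blank parent each active user has probability at least $1/(\zeta K)$. In both runs a user has probability at most $1/\zeta$. The ratio at a node is thus at most

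- $K/\zeta$ for a node in $A$;
- $K$ for a node outside $A$ whose parent is in $A$;
- $e^\gamma$ for any other node.

Each node has at most two children. Summing over $A$ bounds the total ratio by $e^{\gamma m}(1+K^3/\zeta)^m$. The term $A=\varnothing$ bounds it below by $e^{-\gamma m}$. Since

$$m(\gamma+K^3/\zeta)\le k^4\,\mathsf{poly}(\Gamma)/\tilde N\le\epsilon_1,$$

the views of the tree are $(\epsilon_1,0)$-close.

In Step 4, the ghost run computes $f_t$ from the view alone. This step makes at most $2H\theta$ draws, each $(\gamma,0)$-close. Together they are $(\epsilon_1,\delta_1)$-close, because

$$O\big(\gamma\sqrt{H\theta\ln(1/\delta_1)}\big)\le\mathsf{poly}(\Gamma)\sqrt{k/\tilde N}\le\epsilon_1 .$$

Over all $B$ calls, the views are $(\epsilon/2,\delta/4)$-close. Chaining the two comparisons gives parameters $\epsilon$ and $(1+e^{1/2})\delta/4\le\delta$. □

**Theorem 4.** *With probability $1-O(1/n)$, Algorithm 3 discards $O(N_0)$ users, every group $g$ has diameter at most $D_g$, and $\sum_g|g|D_g^z=O(R^z)(\mathsf{OPT}+N_0)$.*

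*Proof.* Call a draw *light* if it returns a user of weight at most $e^{-b}$. Each draw is light with probability at most $ne^{-b}$, and there are $O(n^3)$ draws. So no draw is light, except with probability $O(n^{-2})$.

A user returned by a non-light draw whose weight includes the factor $v_t$ has core number above $\theta_{t+1}$. Likewise, in the absence of light draws,

$$f_{t-1}(y)\le h+2t\qquad\text{for all }y\in S_t,\ t\ge1.\tag{2}$$

*Diameters.* If $S_t$ is nonempty, then (2) forces $S_{t-1}$ to be nonempty. Averaging the triangle inequality over $S_{t-1}$ gives $\rho_R(y,y')\le2(h+2H)<R$ for $y,y'\in S_t$. Hence $\rho(y,y')\le Rr$.

*Progress.* Suppose that $|U|\ge N_0$ and that $U$ contains at least $|U|/(2k)$ mutual neighbors. We claim that, with probability at least $1/2$, the call removes at least $|U|/(32k)$ users. We may ignore light draws. Note that $\theta_t\ge\theta/2$ for $t\le h+H+1$.

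Since $\tilde N\le2|U|$, the mutual neighbors have core number at least $\theta$. The draw of the root thus has total weight at least $\theta$. Until a blank occurs, a user at depth $t$ has core number above $\theta_{t+1}$, so the draws of its children have total weight at least $\theta/2$. A blank therefore occurs in the tree with probability at most $2m\zeta/\theta=1/10$. Two leaves hold the same user with probability at most $m^2/\zeta\le1/10$. If neither happens, the root $p$ satisfies the following invariant for $t=0$:

$$|S_t|\ge M_t,\quad\text{and some }p\in U\text{ has }\mathrm{core}(p)\ge\theta_{h+t+1}\text{ and }f_t(p)\le h+2t.\tag{3}$$

Assume (3) for $t-1$. At least $\theta/2$ neighbors $y$ of $p$ have core number at least $\theta_{h+t}$. They satisfy $f_{t-1}(y)\le h+2t-1$, so $w_t(y)=1$. While fewer than $M_t\le\theta/4$ users have been collected, each draw returns a new one with probability at least $1/3$. By the Chernoff bound, $|S_t|\ge M_t$ except with probability $e^{-M_t/4}$.

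Both $f_{t-1}$ and $f_t$ are now exact averages. By symmetry and (2),

$$\frac1{|S_{t-1}|}\sum_{s\in S_{t-1}}f_t(s)=\frac1{|S_t|}\sum_{y\in S_t}f_{t-1}(y)\le h+2t .$$

Every $s\in S_{t-1}$ has core number above $\theta_{h+t}$, so one of them witnesses (3) for $t$.

The failure probabilities total less than $1/2$. By the choice of $H$ we have $M_H=\lfloor\theta/4\rfloor\ge|U|/(32k)$, which proves the claim.

*Total loss.* Let $o(u)$ count the users farther than $u$ from $C^*$. The claim applies at radius $r$ whenever $|U|\ge\max\{N_0,2o(r/2)\}$. By the Chernoff bound, $|U|$ is below this value after the calls at radius $r$, except with probability $n^{-2}$.

At the last radius $o(r/2)=0$, so at most $N_0+BM_0=O(N_0)$ users are discarded. Finally,

$$\sum_g|g|D_g^z\le R^z\Big(1+\sum_{j\ge1}r_j^z\big(N_0+2o(r_j/4)\big)\Big)=O(R^z)(N_0+\mathsf{OPT}).\qquad\square$$

## 5. From Groups to Private Clustering

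We first merge the groups into $k$ clusters, and then recover centers.

### 5.1. Private Merging

> **Algorithm 4** `merge`
>
> 1. Run `group`$(X,\epsilon/2,\delta)$ to obtain labels $g:[n]\to[G]$.
> 2. Sample $\pi:[G]\to[k]$ with probability proportional to $\exp(-\frac\epsilon2\mathcal L(\pi\circ g))$.
> 3. Give user $i$ the label $\pi(g(i))$.

**Theorem 5.** *In every metric space, Algorithm 4 is jointly $(\epsilon,\delta)$-private, and its labeling satisfies*

$$\mathbb E\,\mathcal L\le3^z(1+\eta)\mathsf{OPT}+O\Big(\frac{k\log^4n\,\log(1/\delta)}{\eta\epsilon^3}\Big).$$

*Proof.* Adding a labeled user raises every score by an amount in $[0,1]$. Privacy follows from Theorem 1 and Lemma 1.

In each group, take the member closest to $C^*$, and send the whole group to that member's optimal center. User $i$ is within $2\tau(i)^{1/z}$ of this member. Its loss is therefore at most

$$\big(2\tau(i)^{1/z}+\rho(i,C^*)\big)^z\le3^{z-1}\big(2\tau(i)+\rho(i,C^*)^z\big).$$

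By Theorem 2, the best $\pi$ has expected loss at most $3^z(1+\eta)\mathsf{OPT}+18$. The exponential mechanism adds at most $2G\ln k/\epsilon$. □

For the efficient version, we use the fact that weighted $k$-median and $k$-means in an explicitly given finite metric have polynomial-time constant-factor approximations (Mettu & Plaxton, 2003).

**Theorem 6.** *There is a jointly $(\epsilon,\delta)$-private algorithm that reads only distances between users, runs in time $\mathsf{poly}(n)$, and outputs $k$ labels with*

$$\mathbb E\,\mathcal L\le O(\log^z\Gamma)\,\mathsf{OPT}+k^5\Gamma^{O(1)},\qquad\Gamma=\ln(n/\delta)/\epsilon .$$

*Proof.* Run Algorithm 3 with parameters $(\epsilon/2,\delta)$. It has $G=BH$ group labels. Let $N_1$ be a large constant times $G\ln^2n/\epsilon$. Release all group sizes and, for $g\ne g'$, the quantities

$$a(g,g')=\frac{\sum_{x\in g,\,y\in g'}\ln\big(\rho(x,y)+D_g+D_{g'}\big)}{\max\{|g|,N_1\}\,\max\{|g'|,N_1\}}.$$

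One user changes one size by $1$, and at most $G$ of these quantities by $O(\log n/N_1)$ each. So the Laplace mechanism releases both lists $(\epsilon/2,0)$-privately, with errors at most $N_1$ and $1$ respectively, except with probability $1/n$. The merger will depend only on this release, so Lemma 1 gives privacy. The failure events here and in Theorem 4 add $O(1)$ to the expected loss, and we assume they do not occur.

Keep the groups of noisy size at least $2N_1$. Their true sizes are at least $N_1$ and are within a factor two of the noisy ones. Give the pair $g,g'$ the length $e^{\tilde a(g,g')+1}$, where $\tilde a$ is the released value, and let $\bar\rho$ be the shortest-path metric on the kept groups. Cluster this metric non-privately, using the noisy sizes as weights. The $O(N_0+GN_1)$ users outside the kept groups get label $1$, at a cost of at most one each.

For the analysis, let $p_g$ be the member of $g$ closest to $C^*$. The lengths, and hence also $\bar\rho$, satisfy

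$$\rho(p_g,p_{g'})\le\bar\rho(g,g')\le e^2\big(\rho(p_g,p_{g'})+2D_g+2D_{g'}\big).\tag{4}$$

Put $u_g=D_g+\rho(p_g,C^*)$ and $W=\mathsf{OPT}+\sum_g|g|D_g^z$, so that $\sum_g|g|u_g^z=O(W)$. Among the kept groups whose $p_g$ is served by a given optimal center, choose as pivot the one with the least $u_g$. By (4), every kept group $g$ is within $\bar\rho$-distance $O(u_g)$ of a pivot. The auxiliary instance thus has optimum $O(W)$, and the computed solution has cost $O(W)$.

Let $S$ be the set of kept users in a computed cluster, and let $p$ be the point $p_g$ of its center group. By the left side of (4), the sums $\sum_{x\in S}\rho(x,p)^z$ total $O(W)$ over all clusters. Choose $y\in S$ minimizing $\rho(y,p)+\rho(y,C^*)$, and let $c\in F$ be its optimal center. Every $x\in S$ has $\rho(x,c)\le2\rho(x,p)+\rho(x,C^*)$. The kept users therefore have total loss $O(W)$, and Theorem 4 bounds $W$. □

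### 5.2. Private Recovery of Centers

We now return to standard differential privacy. A *one-center routine* with guarantee $(\alpha_1,\beta_1)$ is an $(\eta,\delta)$-private algorithm that maps any set $S$ of users to a point of $F$ with expected loss at most $\alpha_1\mathrm{cost}(S)+\beta_1$. Its privacy parameter is the constant $\eta$, however small $\epsilon$ is.

**Theorem 7.** *Given a one-center routine, there are $(\epsilon,\delta)$-private algorithms that release:*

*(a) $k$ centers with expected loss at most $3^z(1+O(\eta))\alpha_1\mathsf{OPT}+\tilde O(k(\alpha_1+\beta_1)/\epsilon)$;*

*(b) $k$ centers with expected loss at most $O(\alpha_1\log^z(\ln(n/\delta)/\eta))\mathsf{OPT}+\tilde O((k^5\alpha_1+k\beta_1)/\epsilon)$, using polynomial time and $k$ calls to the routine;*

*(c) for an arbitrary loss $\mathcal X\times F\to[0,1]$, a set of $\tilde O(k)$ candidates with expected loss at most $(1+O(\eta))\alpha_1\mathsf{OPT}+\tilde O((\alpha_1+k\beta_1)/\epsilon)$, when each user is served by its best candidate.*

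*Proof.* Label the users with joint privacy $(\eta,\delta)$, using Theorem 5, Theorem 6 or Algorithm 1 respectively. Run the routine on each class, and release only its outputs. One labeled user affects one class, so this procedure is $(2\eta,2\delta)$-private by Lemma 1. Its expected loss is at most $\alpha_1\mathbb E\mathcal L$ plus $\beta_1$ per label.

Apply the procedure to a sample that contains each user independently with probability $p=\epsilon/2$. The result is $(\epsilon,\delta)$-private, and the optimum of the sample has expectation at most $p\,\mathsf{OPT}$.

It remains to pass from the sample to the dataset. We use the standard argument that privacy implies generalization. Let $Y_i\in[0,1]$ be the loss of user $i$, and let $I_i$ indicate that $i$ is sampled. Privacy of the procedure gives $\mathbb E[Y_i\mid I_i=0]\le e^{2\eta}\mathbb E[Y_i\mid I_i=1]+2\delta$. Hence

$$\mathbb E\sum_iY_i\le\frac{e^{2\eta}}p\,\mathbb E\sum_iI_iY_i+2n\delta .$$

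The three bounds now follow from Theorems 5, 6 and 2. □

Part (c) applies, for example, to subspace clustering and to mixtures of regressions with bounded loss.

## 6. Extensions

We apply the reduction to sparse data, and then prove the lower bounds.

### 6.1. Sparse Data in Any Absolute Norm

A norm on $\mathbb R^d$ is *absolute* if $\|u\|\le\|v\|$ whenever $|u|\le|v|$ coordinatewise. Every $\ell_p$ norm with $1\le p\le\infty$ is absolute.

**Corollary 1.** *Let $F$ be the ball of radius $1/2$ of an absolute norm, and let the data be $s$-sparse points of $F$. There is an $(\epsilon,\delta)$-private algorithm that releases $k$ centers with expected loss $O(1)\mathsf{OPT}+\tilde O(ks/\epsilon)$, for every $d$.*

*Proof.* We may assume $s\le n$. By Theorem 7(a) with $\eta=1/2$, it suffices to give a one-center routine with guarantee $(3^z,\tilde O(s))$.

For each coordinate, count the users of $S$ who are nonzero there. Release these counts with noise in $[-u,0]$, and release $|S|$ with noise in $[0,u]$. One user affects at most $s+1$ counts, so $u=O(s\log(s/\delta))$ suffices. Let $I$ be the set of coordinates whose noisy count exceeds a quarter of the noisy size. Then $|I|\le4s$. Select a center by the exponential mechanism from a $1/n$-net of $F\cap\mathbb R^I$ of size at most $(n+1)^{4s}$. Its expected loss is within $O(s\log n)$ of the best center supported on $I$.

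If $|S|<5u$, the loss is $\tilde O(s)$ trivially. Otherwise every coordinate outside $I$ is zero for at least half of $S$. Let $c$ be an optimal center, and let $c'$ be its part outside $I$. Let $c_i'$ be the restriction of $c'$ to the coordinates where $x_i$ vanishes. Since the norm is absolute,

$$\frac{|S|}2\|c'\|\le\Big\|\sum_{i\in S}c_i'\Big\|\le\sum_{i\in S}\|x_i-c\|.$$

So $\|c'\|\le2(\mathrm{cost}(S)/|S|)^{1/z}$. By Minkowski's inequality, the center $c-c'\in F\cap\mathbb R^I$ has loss at most $3^z\mathrm{cost}(S)$. □

### 6.2. Lower Bounds

The first bound shows that $3^z$ cannot be replaced in Theorem 5 by any smaller constant, even if additive error $o(n)$ is allowed.

**Theorem 8.** *Fix an integer $D\ge10$, and let $\epsilon\le D^{-2}$ and $k=D^2+D$. For every sufficiently large multiple $n$ of $D^2$, there is a finite space $(\mathcal M,\mathcal X,F)$ on which every jointly $(\epsilon,\delta)$-private algorithm with $k$ labels has an input with*

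$$\mathsf{OPT}=n/3^z\qquad\text{and}\qquad\mathbb E\,\mathcal L\ge(1-9/D)\,n .$$

*Proof.* Split the users into $B=n/m$ blocks of size $m=D^2$. A location is a triple $(b,t,A)$, consisting of a block $b$, a position $t\in[m]$, and a list $A\subseteq[k]$ of $D+1$ colors. A center is a pair $(j,\sigma)$ with a color $j\in[k]$ and $\sigma\in[m]^B$. Their distance is $1/3$ if $\sigma_b=t$ and $j\in A$, and is $1$ otherwise. Two distinct locations, or two distinct centers, are at distance $2/3$. This is a metric.

In each block, order the colors uniformly at random, independently of the other blocks. The first $D$ colors are *decoys*. The other $m$ are the *special* colors of the $m$ users. A user's list consists of the decoys and its special color. One center per color puts every user at distance $1/3$, so $\mathsf{OPT}=n/3^z$.

Given the algorithm's labels, take a best center for each label $a$, and let $\pi(a)$ be its color. A user pays $1$ unless it is at distance $1/3$ from its center, which happens through a decoy or through its special color.

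*Decoys.* A center is at distance $1/3$ from at most one user per block. So at most $k\max_j\#\{b:j\text{ is a decoy in }b\}$ users are served through decoys. Each of these $k$ counts is binomial with mean $BD/k$. The bound therefore has expectation $n/D+o(n)$.

*Special colors.* For a fixed map $\pi:[k]\to[k]$, call user $i$ a *hit* if $\pi(\ell_i)$ is its special color. Let $\phi_\pi$ be the fraction of hits, and put $q=\lceil k\ln k\rceil+1$.

Fix $q$ users in distinct blocks, and delete the other users of these blocks. Given the reduced dataset, the $q$ special colors are independent and uniform on their lists. Labels computed from the reduced dataset thus make all $q$ users hits with probability at most $(D+1)^{-q}$. By group privacy, the probability on the full dataset is at most $e^q((D+1)^{-q}+qm\delta)$.

Now $q$ independent uniform users lie in distinct blocks, except with probability $q^2/B$. Since $\delta\le1/n$, we get $\mathbb E\phi_\pi^q\le2(e/D)^q$ for large $n$. Hence

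$$\mathbb E\max_\pi\phi_\pi\le\big(2k^k(e/D)^q\big)^{1/q}\le e^2/D .$$

Altogether $\mathbb E\mathcal L\ge(1-(1+e^2)/D-o(1))n$, and $1+e^2<9$. □

**Theorem 9.** *Let $\alpha\ge1$, $m=\lfloor1/\epsilon\rfloor\ge4000\alpha$, $k\ge4\ln(2000\alpha)$, $n=2km$ and $\delta\le\epsilon/(200k)$. On the uniform metric with $2k$ points, a jointly $(\epsilon,\delta)$-private algorithm with $k$ labels and $\mathbb E\mathcal L\le\alpha\mathsf{OPT}+\beta$ must have $\beta\ge km/1000$.*

*Proof.* Assign $m$ users to each of the $2k$ sites, and choose one of them uniformly as its *representative*. Each site is *heavy* independently with probability $1/4$. At a heavy site all $m$ users are present. At any other site only the representative is present. By Hoeffding's inequality, more than $k$ sites are heavy with probability at most $e^{-k/4}$. So $\mathbb E\,\mathsf{OPT}\le2k+kme^{-k/4}$.

Using a fixed rule, match as many sites as possible in disjoint pairs whose representatives have equal labels. At most $k$ sites remain unmatched, so there are at least $k/2$ pairs. Making two given sites $a,b$ heavy adds at most $2m$ users, none of them a representative. By group privacy,

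$$\Pr[a,b\text{ matched}]\le e^2\big(\Pr[a,b\text{ matched}\mid a,b\text{ heavy}]+2m\delta\big).$$

Summing over fewer than $2k^2$ pairs, the expected number of matched pairs of heavy sites is at least $\frac1{16}(k/(2e^2)-4k^2m\delta)\ge k/500$.

In each such pair, at least one representative is at distance one from the center of its class. The dataset does not depend on which user represents a heavy site, so that representative is a uniformly random user of the site. Hence $\mathbb E\mathcal L\ge km/500$. The assumptions give $\alpha\,\mathbb E\,\mathsf{OPT}\le km/1000$. □

## 7. Conclusions

Partitioning users privately has a price that does not depend on the space: ratio $3^z$ and additive error nearly linear in $k$. Up to a constant ratio and logarithmic factors, all remaining dependence on the space comes from releasing a single center. The two-step design of Balcan et al. (2017) therefore works without random projection, and it can be carried out in polynomial time with a doubly logarithmic ratio.

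We leave open whether a constant ratio is possible in polynomial time, and whether $\delta=0$ is possible. For labels, the optimal dependence on $\epsilon$ lies between $1/\epsilon$ and $1/\epsilon^3$.

## References

Balcan, M.-F., Dick, T., Liang, Y., Mou, W., and Zhang, H. Differentially private clustering in high-dimensional Euclidean spaces. In *ICML*, 2017.

Balle, B., Barthe, G., and Gaboardi, M. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In *NeurIPS*, 2018.

Balle, B., Kairouz, P., McMahan, H. B., Thakkar, O., and Thakurta, A. Privacy amplification via random check-ins. In *NeurIPS*, 2020.

Beimel, A., Nissim, K., and Stemmer, U. Learning privately with labeled and unlabeled examples. In *SODA*, 2015.

Dobzinski, S., Nisan, N., and Oren, S. Economic efficiency requires interaction. In *STOC*, 2014.

Dupré la Tour, M., Henzinger, M., and Saulpic, D. Making old things new: A unified algorithm for differentially private clustering. In *ICML*, 2024.

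Dwork, C. and Roth, A. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

Geng, Q., Ding, W., Guo, R., and Kumar, S. Tight analysis of privacy and utility tradeoff in approximate differential privacy. In *AISTATS*, 2020.

Ghazi, B., Kumar, R., and Manurangsi, P. Differentially private clustering: Tight approximation ratios. In *NeurIPS*, 2020.

Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., and Sealfon, A. Individualized privacy accounting via subsampling with applications in combinatorial optimization. In *ICML*, 2024.

Gupta, A., Ligett, K., McSherry, F., Roth, A., and Talwar, K. Differentially private combinatorial optimization. In *SODA*, 2010.

Hsu, J., Huang, Z., Roth, A., Roughgarden, T., and Wu, Z. S. Private matchings and allocations. In *STOC*, 2014.

Jones, M., Nguyen, H. L., and Nguyen, T. Differentially private clustering via maximum coverage. In *AAAI*, 2021.

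Kaplan, H. and Stemmer, U. Differentially private k-means with constant multiplicative error. In *NeurIPS*, 2018.

Kearns, M., Pai, M., Roth, A., and Ullman, J. Mechanism design in large games: Incentives and privacy. In *ITCS*, 2014.

Mettu, R. R. and Plaxton, C. G. The online median problem. *SIAM Journal on Computing*, 32(3), 2003.

Naor, M., Nissim, K., Stemmer, U., and Yan, C. Private everlasting prediction. In *NeurIPS*, 2023.

Nguyen, H. L., Chaturvedi, A., and Xu, E. Z. Differentially private k-means via exponential mechanism and max cover. In *AAAI*, 2021.

Peter, N., Tsfadia, E., and Ullman, J. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. In *COLT*, 2024.

Shearer, J. B. On the independence number of sparse graphs. *Random Structures & Algorithms*, 7(3), 1995.

Tsfadia, E., Cohen, E., Kaplan, H., Mansour, Y., and Stemmer, U. FriendlyCore: Practical differentially private aggregation. In *ICML*, 2022.
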